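# Two Random Matrices Suffice for the Differential Equation Limit of Shaped Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Nica showed that a shaped ReLU network of width $n$ and depth $d=n^{2p}$, with $0<p<\frac12$, has a covariance ODE limit. Their proof uses a new Gaussian matrix in every layer. We determine how many matrices this limit needs, when each layer may use any stored Gaussian matrix or its negative.

- **Two matrices suffice for every $p<\frac12$.** Used in a random order, they give the same ODE with error $O(d^{-1/2}+\sqrt{d/n}\,\log^{C}n)$. No fixed number of matrices gives the ODE when $p\ge\frac12$.
- **One matrix suffices for $p<\frac14$ and fails for $p>\frac14$.** Both statements hold for every choice of signs, including ordinary weight tying.

The construction also separates shaped networks from ResNets, which have no deterministic limit when their weights are shared in the same way.

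## 1 Introduction

Shaping makes a deep network trainable by moving its activation toward the identity (Martens et al., 2021; Zhang et al., 2022). At depth $d$, the shaped ReLU is
$$
\varphi_s(x)=s_+\max(x,0)+s_-\min(x,0),\qquad s_\pm=1+\frac{c_\pm}{\sqrt d}.\tag{1.1}
$$
When $d$ is proportional to the width $n$, the covariance of the resulting multilayer perceptron (MLP) converges to an SDE (Li, Nica and Roy, 2022). Li and Nica (2024) proved that only its drift survives when $d=n^{2p}$ with $p<\frac12$, and they related this ODE to the limit of a ResNet.

Their explanation is that a large width removes the effect of the random weights, so that heuristically the weights could be replaced by the identity. Their proof, however, is a Markov chain argument that uses $d$ independent matrices. Some mixing is necessary, since with identity weights no neuron ever changes sign. We ask how far the independence assumption can be weakened.

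We store $k$ Gaussian matrices and let each layer use one of them, with a sign. Our results give the least $k$ for which the ODE can hold, at every exponent except $p=\frac14$.

| Depth $d=\lfloor n^{2p}\rfloor$ | $0<p<\frac14$ | $\frac14<p<\frac12$ | $p\ge\frac12$ |
|---|---|---|---|
| Matrices needed | 1 | 2 | no fixed number suffices |

- The main construction (Theorem 3.2) replaces the $dn^2$ Gaussian weights by $2n^2$ weights and $2d$ random bits. Up to logarithms it covers the whole range $d\ll n$, and its random error matches the order $\sqrt{d/n}$ of the noise for independent layers.
- The lower bound (Theorem 4.1) shows that the second matrix cannot be removed. The same theorem shows that $\frac14$ is the exact exponent at which it becomes necessary.

Section 2 sets up the model. Section 3 treats two matrices and the comparison with ResNets, and Section 4 treats one matrix. Standard estimates and counting arguments are in the appendices.

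### 1.1 Related Work

The closest result is Proposition 3.4 of Li and Nica (2024). The ResNet limit is due to Hayou and Yang (2023) and Cirone et al. (2023).

At fixed depth, tying the weights does not change the infinite-width covariance within a layer (Yang, 2019; Alemohammad et al., 2021). The underlying Gaussian conditioning argument, which we also use, goes back to Bolthausen (2014) and Bayati and Montanari (2011). General quantitative versions cover $o(\log n)$ iterations (Reeves, 2025; Celentano et al., 2025). Polynomially many iterations are known for particular stable algorithms (Li and Wei, 2022). A shaped network has no contraction to absorb its errors.

For linear recurrences, Bar et al. (2025) showed instability on the scale $\sqrt n$. Seleznova (2026) computed the exact mean squared norm for complex weights, identified $\sqrt n$ as the threshold, and proved that the real mean is at least the complex one. She left nonlinear recurrences open. Our lower bound transfers this linear effect to the shaped network. See also Seleznova and Dörnemann (2026) on large Ginibre powers.

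Lemma 3.1 follows the trace method for quantum and tensor product expanders (Hastings, 2007; Hastings and Harrow, 2009). Positivity of Gaussian pairing sums is used in related ways by Haagerup and Thorbjørnsen (1999) and Pisier (2014). Our counts are in the tradition of Füredi and Komlós (1981), and Feng (2026) has related counts for long real Ginibre words. Correcting an observable to obtain a martingale is Gordin's (1969) method.

## 2 Background on Shaped Networks and Shared Weights

| Notation | Description | Notation | Description |
|---|---|---|---|
| $n,\ d$ | width, depth | $m$ | number of inputs |
| $Z_\ell,\ X_\ell$ | normalized pre- and post-activations | $V_\ell$ | covariance $X_\ell^\top X_\ell$ |
| $A_1,\dots,A_k$ | stored matrices | $(\sigma_\ell,i_\ell)$ | sign and index at layer $\ell$ |
| $\lvert Z\rvert$ | entrywise absolute value | $\lVert\cdot\rVert,\ \lVert\cdot\rVert_F$ | operator and Frobenius norms |

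*Table 1: Notation.*

Throughout, $n,d\to\infty$, while the inputs, $c_\pm$ and a time horizon $T$ are fixed. The symbol $\widetilde O$ hides a constant times an absolute power of $\log n$.

### 2.1 The ODE Limit with Independent Weights

Let $x^1,\dots,x^m\in\mathbb R^{n_{\rm in}}$ be nonzero. By positive homogeneity we may assume $\|x^\alpha\|^2=n_{\rm in}$. The network is
$$
z_1^\alpha=\frac{W_{\rm in}x^\alpha}{\sqrt{n_{\rm in}}},\qquad z^\alpha_{\ell+1}=\sqrt{\frac cn}\,W_\ell\,\varphi_s(z_\ell^\alpha),\qquad c=\frac2{s_+^2+s_-^2},
$$
where $W_{\rm in}$ has iid $\mathcal N(0,1)$ entries. Let $Z_\ell,X_\ell\in\mathbb R^{n\times m}$ have columns $z^\alpha_\ell/\sqrt n$ and $\sqrt{c/n}\,\varphi_s(z_\ell^\alpha)$. Then
$$
Z_{\ell+1}=n^{-1/2}W_\ell X_\ell,\qquad X_\ell=aZ_\ell+\epsilon|Z_\ell|,\qquad V_\ell=X_\ell^\top X_\ell.\tag{2.1}
$$
Here $\epsilon=\sqrt c\,(s_+-s_-)/2$ and $a=\sqrt{1-\epsilon^2}$. With $\lambda=(c_+-c_-)^2/4$, we have $d\epsilon^2=\lambda+O(d^{-1/2})$.

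Put $\kappa(V)=\mathbb E\,|g||g|^\top$ for $g\sim\mathcal N(0,V)$. If $\rho$ is the correlation of coordinates $\alpha$ and $\beta$, then
$$
\kappa(V)^{\alpha\beta}-V^{\alpha\beta}=\frac2\pi\sqrt{V^{\alpha\alpha}V^{\beta\beta}}\left(\sqrt{1-\rho^2}-\rho\arccos\rho\right).
$$
In particular, $\kappa$ is Lipschitz on covariance matrices whose diagonal entries lie in a compact subset of $(0,\infty)$. The covariance ODE is
$$
V'(t)=\lambda\big(\kappa(V(t))-V(t)\big),\qquad V(0)=\big[\langle x^\alpha,x^\beta\rangle/n_{\rm in}\big]_{\alpha,\beta}.\tag{2.2}
$$
Its diagonal stays equal to one. We say that a network *follows the ODE* if, for every $T$,
$$
\mathrm{Err}_T:=\max_{1\le\ell\le Td}\|V_\ell-V(\ell/d)\|\to0\quad\text{in probability}.
$$
The limit is deterministic and continuous, so this is equivalent to weak convergence of $V_{\lfloor td\rfloor}$ in the Skorohod topology.

**Theorem 2.1** (Li and Nica, 2024, Proposition 3.4). *If $d\sim n^{2p}$ with $0<p<\frac12$, and the $W_\ell$ are independent with iid $\mathcal N(0,1)$ entries, then the network follows the ODE.*

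### 2.2 Shared Weights and Adaptive Queries

Let $A_1,\dots,A_k$ be independent $n\times n$ matrices with iid $\mathcal N(0,1/n)$ entries, independent of $W_{\rm in}$. A *$k$-matrix network* has
$$
W_\ell=\sqrt n\,\sigma_\ell A_{i_\ell},\qquad(\sigma_\ell,i_\ell)\in\{\pm1\}\times\{1,\dots,k\}.
$$
The *schedule* $(\sigma_\ell,i_\ell)_\ell$ may depend on $n$ and may be random, but it is independent of all the matrices. It is *uniform* if its terms are iid and uniformly distributed.

A *query procedure* repeatedly chooses an index $i$ and a vector $v$, and receives $A_iv$. Its choices may depend on earlier answers and on its own randomness, which is independent of the $A_i$. Evaluating the network is an example. Let $\mathcal S_i$ be the span of the vectors submitted to $A_i$.

**Lemma 2.2** (Adaptive Queries). *Consider a procedure making at most $D\le n$ queries.*

*(i) There is an $n\times D$ matrix $G$ with iid $\mathcal N(0,1/n)$ entries, independent of the procedure's own randomness, such that $A_iu=G\hat u$ for $u\in\mathcal S_i$. Here $u\mapsto\hat u$ is a random linear isometry from $\mathcal S_i$ into $\mathbb R^D$.*

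*(ii) Suppose $D\le n/\log^2n$, and set $\delta=C\sqrt{D\log n/n}$. With probability at least $1-n^{-100}$, for all $i$ and all unit $u,v\in\mathcal S_i$, each of*
$$
\langle A_iu,A_iv\rangle-\langle u,v\rangle,\qquad\langle A_iu,|A_iv|\rangle,\qquad\langle|A_iu|,|A_iv|\rangle-\kappa\big([u\ v]^\top[u\ v]\big)^{12}
$$
*is at most $\delta$ in absolute value.*

The proof is in Appendix A. Adding this error over $d$ layers gives about $d^{3/2}/\sqrt n$, which is small only for $p<\frac16$. To go further we must show that the errors cancel.

## 3 The Shaped Limit with Two Matrices

We first describe the idea. Freeze $A_1,A_2$ and use only the randomness of the schedule. Then $X_\ell$ is again a Markov chain, but $V_\ell$ has a drift involving $\frac12(A_1^\top A_1+A_2^\top A_2)-I$, a matrix of norm of order one.

We remove this drift by changing the inner product. For a word $w\in\{1,2\}^j$, write $A_w=A_{w_j}\cdots A_{w_1}$. Let $\mathbb E_w$ average over words with the matrices fixed. Define
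$$
L=\lceil100\log n\rceil,\qquad B=\mathbb E_{w\in\{1,2\}^L}\,A_w^\top A_w.
$$
We will show that one more random letter changes $B$ by only $\widetilde O(1/n)$ in operator norm. Although $B$ is far from the identity, Lemma 2.2 shows that the two quadratic forms nearly agree on the vectors the network visits. We can therefore study $X_\ell^\top BX_\ell$ in place of $V_\ell$.

### 3.1 Precise Results

The following estimate holds for all vectors simultaneously, including vectors that depend on the matrices.

**Lemma 3.1** (Mixing Along Random Words). *There is an event $\Omega$, determined by $A_1,A_2$ and of probability $1-o(1)$, on which the following hold uniformly.*

*(i) For every word of length at most $3L$, we have $\|A_w\|=\widetilde O(1)$ and $\operatorname{Tr}A_w^\top A_w=n+\widetilde O(1)$.*

*(ii) Let $L\le j\le2L$, let $w$ be a uniform word of length $j$, and let $i$ be an independent uniform letter. For all unit $x,y\in\mathbb R^n$, the increment*
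$$
\Delta=\langle A_iA_wx,A_iA_wy\rangle-\langle A_wx,A_wy\rangle
$$
*satisfies $\mathbb E_{w,i}\Delta=\widetilde O(1/n)$ and $\mathbb E_{w,i}\Delta^2=\widetilde O(1/n)$.*

*Proof.* Part (i) is Lemma B.2. For (ii), take $q\in\{2,4\}$ and define operators on $(\mathbb R^n)^{\otimes q}$ by
$$
\mathcal T=\frac12\sum_{i=1}^2(A_i^\top)^{\otimes q},\qquad\Pi=\mathbb E\,\mathcal T=n^{-q/2}\sum_\pi\mathbf e_\pi\mathbf e_\pi^\top,\qquad\mathcal T_0=\mathcal T-\Pi.
$$
Here $\pi$ runs over pairings of $\{1,\dots,q\}$, and $\mathbf e_\pi$ is the tensor with an identity matrix on each pair. With $\xi=\mathbb E_i(A_i^\top A_i-I)^{\otimes q/2}$, we have
$$
\mathbb E_{w,i}\Delta^{q/2}=\big\langle(x\otimes y)^{\otimes q/2},\mathcal T^j\xi\big\rangle.\tag{3.1}
$$

*Step 1: the centered operator decays.* The trace $\|\mathcal T_0^j\|_F^2$ has $2j$ positions. Each carries an independent uniform letter and a centered product of $q$ Gaussian entries. Without centering, the trace would be $\mathbb E_{w,w'}(\operatorname{Tr}A_wA_{w'}^\top)^q$.

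Take the expectation over the matrices by Wick's formula. By inclusion and exclusion, centering deletes exactly the pairings in which some position is paired entirely within itself. For a remaining pairing, join two positions when entries from them are paired. No position is isolated, so this graph has at most $j$ components. The pairing contributes only if the letters are constant on each component, which has probability at most $2^{-j}$.

All pairing weights are nonnegative, and their total is $\widetilde O(n^q)$ by Lemma B.1. Hence
$$
\mathbb E\|\mathcal T_0^j\|_F^2\le2^{-j}\,\widetilde O(n^q).
$$
Since $2^{-L}\le n^{-69}$, Markov's inequality lets us include in $\Omega$ the bounds $\|\mathcal T_0^j\|\le n^{-3}$ for $L\le j\le2L$.

*Step 2: the remaining coefficients are small.* Set $\alpha_l^\pi=n^{-q/2}\langle\mathbf e_\pi,\mathcal T_0^l\xi\rangle$. Expanding $(\mathcal T_0+\Pi)^j$ at its rightmost factor $\Pi$ gives, for every $j\ge0$,
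$$
\mathcal T^j\xi=\mathcal T_0^j\xi+\sum_{l<j}\sum_\pi\alpha_l^\pi\,\mathcal T^{j-1-l}\mathbf e_\pi.\tag{3.2}
$$
For symmetric $Q$, the contraction $n^{-q/2}\langle\mathbf e_{\pi'},Q^{\otimes q/2}\rangle$ equals $(n^{-1}\operatorname{Tr}Q)^{q/2}$ or $n^{-2}\operatorname{Tr}Q^2$. The first case occurs when $\pi'$ pairs the two indices of each copy of $Q$. Apply this with $Q=A_w^\top A_w$ and with $Q=A_w^\top(A_i^\top A_i-I)A_w$. By (i), for $l\le2L$,
$$
n^{-q/2}\langle\mathbf e_{\pi'},\mathcal T^l\mathbf e_\pi\rangle=\mathbf 1_{\pi=\pi'}+\widetilde O(1/n),\qquad n^{-q/2}\langle\mathbf e_{\pi'},\mathcal T^l\xi\rangle=\widetilde O(1/n).
$$
Let $\alpha_*=\max_{\pi,\,l\le2L}|\alpha_l^\pi|$. Contracting (3.2) with $n^{-q/2}\mathbf e_{\pi'}$ gives
$$
\sum_{l\le j}\alpha_l^{\pi'}=\widetilde O(1/n)\,(1+\alpha_*),\qquad0\le j\le2L.
$$
Taking differences in $j$ yields $\alpha_*\le\widetilde O(1/n)(1+\alpha_*)$, so $\alpha_*=\widetilde O(1/n)$.

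Finally, insert (3.2) into (3.1). The first term is at most $n^{-3}\|\xi\|=\widetilde O(n^{-2})$. Each of the other $O(L)$ terms is at most $\alpha_*\max_w\|A_w\|^q$. ∎

**Theorem 3.2** (Covariance ODE with Two Matrices). *There is an absolute constant $C_0$ with the following property. Suppose $\sqrt{d/n}\,\log^{C_0}n\to0$. Then, with probability $1-o(1)$, the two-matrix network with the uniform schedule satisfies*
$$
\mathrm{Err}_T=O\Big(d^{-1/2}+\sqrt{d/n}\,\log^{C_0}n\Big).
$$
*In particular, it follows the ODE for every $p\in(0,\frac12)$.*

*Proof.* Put $\theta=\sqrt{d/n}$, so that $\epsilon\theta=O(n^{-1/2})$. Let $\mathcal F_\ell$ be generated by $A_1,A_2,W_{\rm in}$ and the schedule before layer $\ell$. Let $\tau$ be the first $\ell$ at which a diagonal entry of $V_\ell$ leaves $[\frac12,2]$. We work on $\Omega\in\mathcal F_1$.

*Step 1: comparison with the Euclidean inner product.* For $\ell>L$, run the last $L$ layers without their nonlinear terms:
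$$
\bar X_\ell=(a\sigma_{\ell-1}A_{i_{\ell-1}})\cdots(a\sigma_{\ell-L}A_{i_{\ell-L}})X_{\ell-L}.
$$
For $\ell\le L$, set $\bar X_\ell=X_\ell$. Unrolling (2.1) and using Lemma 3.1(i) gives
$$
\|X_\ell-\bar X_\ell\|=\widetilde O(|\epsilon|),\qquad\ell<\tau.\tag{3.3}
$$
Let $\mathcal H_\ell$ be spanned by the columns of $X_\ell$, $\bar X_\ell$, $A_{i_\ell}X_\ell$, $A_{i_\ell}\bar X_\ell$ and $|A_{i_\ell}X_\ell|$.

Fix $\ell\le Td$ and a word $w$ of length $L$. Computing these columns and applying $A_w$ to them takes $O(d+L)$ queries. There are $O(n^{71})$ pairs $(\ell,w)$. Thus Lemma 2.2(ii) holds for all these procedures on an event $\Omega'$ of probability at least $1-n^{-20}$. Applying its first estimate $L$ times and averaging over $w$, we get
$$
u^\top(B-I)v=\widetilde O(\theta)\|u\|\|v\|\qquad\text{for all }u,v\in\mathcal H_\ell.\tag{3.4}
$$

*Step 2: decomposition.* Set $U_\ell=X_\ell^\top BX_\ell$, $Z=Z_{\ell+1}$ and $Q_\ell=A_{i_\ell}^\top BA_{i_\ell}-B$. Since $a^2=1-\epsilon^2$,
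$$
U_{\ell+1}-U_\ell=I_\ell+J_\ell+\epsilon^2\big(|Z|^\top B|Z|-Z^\top BZ\big),\tag{3.5}
$$
where
$$
I_\ell=X_\ell^\top Q_\ell X_\ell,\qquad J_\ell=a\epsilon\big(Z^\top B|Z|+|Z|^\top BZ\big).
$$
Let $\ell<\tau$. On $\Omega'$, Lemma 2.2 and (3.4) show that $J_\ell=\widetilde O(n^{-1/2})$, and that the last term of (3.5) is $\epsilon^2(\kappa(V_\ell)-V_\ell+\widetilde O(\theta))$.

The term $J_\ell$ is odd in $\sigma_\ell$, so $\mathbb E[J_\ell\mid\mathcal F_\ell]=0$. The matrix $\mathbb E_iA_i^\top BA_i$ is the average of $A_w^\top A_w$ over words of length $L+1$. Hence Lemma 3.1(ii) gives $\mathbb E[I_\ell\mid\mathcal F_\ell]=\widetilde O(1/n)$.

*Step 3: the second moment of $I_\ell$.* By (3.4) and Lemma 2.2, the form $Q_\ell$ has norm $\widetilde O(\theta)$ on the span of the columns of $X_\ell$ and $\bar X_\ell$. For $\ell\le L$ this gives $I_\ell=\widetilde O(\theta)$. For $L<\ell<\tau$, it combines with (3.3) to give, on $\Omega'$,
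$$
I_\ell=\bar X_\ell^\top Q_\ell\bar X_\ell+\widetilde O(n^{-1/2}).
$$
Write $\Gamma(X)=X^\top X$ and $X'=A_{w'}X_{\ell-L}$, where $w'=(i_{\ell-L},\dots,i_{\ell-1})$. Then
$$
a^{-2L}\bar X_\ell^\top Q_\ell\bar X_\ell=\mathbb E_w\big[\Gamma(A_wA_{i_\ell}X')-\Gamma(X')\big]-\mathbb E_w\big[\Gamma(A_wX')-\Gamma(X')\big],
$$
where $w$ has length $L$. Given $\mathcal F_{\ell-L}$, the letters of $w'$, $i_\ell$ and $w$ are independent and uniform. Each bracket telescopes into at most $L+1$ increments of the kind in Lemma 3.1(ii), started from the columns of $X_{\ell-L}$. By the inequalities of Jensen and Minkowski,
$$
\mathbb E\big[\|\bar X_\ell^\top Q_\ell\bar X_\ell\|^2\mid\mathcal F_{\ell-L}\big]=\widetilde O(1/n)\qquad\text{on }\Omega\cap\{\ell-L<\tau\}.
$$
Outside $\Omega'$, the stopped increments are still $\widetilde O(1)$, so that event contributes negligibly. Altogether,
$$
\sum_{\ell\le Td}\mathbb E\big[(\|I_\ell\|^2+\|J_\ell\|^2)\mathbf 1_{\Omega\cap\{\ell<\tau\}}\big]=\widetilde O(\theta^2).
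$$

*Step 4: conclusion.* Subtract the conditional means found in Step 2 and apply Doob's inequality. With probability $1-o(1)$, all stopped partial sums of $I_\ell+J_\ell$ are $\widetilde O(\theta)$.

By (3.4), $U_\ell=V_\ell+\widetilde O(\theta)$ for $\ell\le\tau$. The endpoint is included because, on $\Omega'$, one layer increases norms by at most a bounded factor. Bernstein's inequality gives $V_1=V(0)+O(1/d)+\widetilde O(n^{-1/2})$. Summing (3.5), we obtain
$$
V_\ell=V(0)+\frac\lambda d\sum_{1\le j<\ell}\big(\kappa(V_j)-V_j\big)+O(d^{-1/2})+\widetilde O(\theta),\qquad\ell\le\min(\tau,Td).
$$
The discrete Grönwall inequality gives the claimed bound up to this time. The ODE has unit diagonal and the bound tends to zero, so $\tau>Td$. ∎

The exponent $\frac12$ cannot be improved by storing more matrices or by changing the schedule.

**Proposition 3.3** (Failure at Proportional Depth). *If $k$ is fixed and $d\ge n$, then no $k$-matrix network follows the ODE.*

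*Proof.* Let $\mathbb P'$ be the law obtained by multiplying every $A_i$ by $1+1/n$. Its relative entropy with respect to the original law $\mathbb P$ is $kn^2\cdot O(n^{-2})=O(1)$. Therefore events of vanishing $\mathbb P$-probability have vanishing $\mathbb P'$-probability.

If the network followed the ODE, then $V_n^{11}\to1$ under $\mathbb P$, and hence under $\mathbb P'$. By homogeneity, the rescaling multiplies $V_n^{11}$ by $(1+1/n)^{2(n-1)}$. So $V^{11}_n\to e^2$ under $\mathbb P'$, a contradiction. ∎

Now use the same weights in a ResNet with one input:
$$
Z_{\ell+1}=Z_\ell+d^{-1/2}\sigma_\ell A_{i_\ell}\max(Z_\ell,0).\tag{3.6}
$$
With a new matrix in every layer, $\|Z_{\lfloor td\rfloor}\|^2\to e^{t/2}$ (Hayou and Yang, 2023).

**Proposition 3.4** (Separation from ResNets). *Take the uniform two-matrix schedule and $d=o(n)$. For every sufficiently small fixed $t>0$, the quantity $\|Z_{\lfloor td\rfloor}\|^2$ in (3.6) does not converge in probability to a constant.*

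*Proof.* Put $\ell=\lfloor td\rfloor$. By Lemma 2.2(i), $Z_\ell-Z_1$ lies in a uniformly random subspace of dimension $o(n)$ that is independent of $Z_1$. Thus $\langle Z_1,Z_\ell-Z_1\rangle=o_{\mathbb P}(1)\|Z_\ell-Z_1\|$.

Restrict to the event $\|A_1\|,\|A_2\|,\|Z_1\|\le3$, whose probability tends to one. Given the matrices, $Z_j$ is a martingale, and $\mathbb E\|Z_j-Z_1\|^2\le Ct$ for $j\le\ell$. Let $S_i=d^{-1/2}\sum_{j<\ell}\sigma_j\mathbf 1_{i_j=i}$. Orthogonality of martingale increments gives
$$
\mathbb E\Big\|Z_\ell-Z_1-\sum_{i=1}^2S_iA_i\max(Z_1,0)\Big\|^2\le Ct^2.
$$
The two vectors $A_i\max(Z_1,0)$ are asymptotically orthogonal with squared norm $\frac12$, and $(S_1,S_2)$ converges in law to $\mathcal N(0,\frac t2I_2)$. Hence $(\|Z_\ell\|^2-1)/t$ is the sum of a term converging in law to $\chi_2^2/4$ and a term of $L^1$ norm $O(\sqrt t)$. For small $t$, this excludes a constant limit. ∎

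## 4 A Threshold at $p=\frac14$ for One Matrix

With one matrix $A$, every pairing has matching letters, and the factor $2^{-j}$ in Lemma 3.1 is lost. We instead view the network as a forced linear recursion. Set $Y_s=a^{-s}\sigma_1\cdots\sigma_sX_{s+1}$. Then
$$
Y_s=AY_{s-1}+F_s,\qquad F_s=\pm\frac\epsilon a|AY_{s-1}|\quad(s\ge1),\qquad F_0:=Y_0.\tag{4.1}
$$
By Lemma 2.2, each forcing term is nearly orthogonal to all the answers returned by $A$. If this orthogonality were exact, and $A$ were an exact isometry on the submitted vectors, we would have
$$
Y_t^\top Y_t=\sum_{s\le t}F_s^\top F_s.
$$
This identity leads to the ODE, and we prove that it holds approximately for almost $\sqrt n$ steps.

When $p>\frac14$, the total forcing during the first $\sqrt n$ steps is polynomially small. The network then tracks $A^sY_0$, whose norm has already begun to grow. The difficulty in both cases is that the forcing depends on $A$.

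### 4.1 Full Derivation

**Theorem 4.1** (One-Matrix Threshold). *Consider a one-matrix network with any schedule.*

*(i) If $d=o(\sqrt n/\log^4n)$, then it follows the ODE.*

*(ii) If $d\sim n^{2p}$ with $p>\frac14$, then it does not follow the ODE. More precisely, there is $c_0=c_0(p)>0$ such that*
$$
\liminf_{n\to\infty}\ \mathbb P\Big(\max_{\ell\le\sqrt n}V_\ell^{11}\ge1+c_0\Big)\ge c_0.
$$

Both parts rest on an estimate for an arbitrary procedure with $D=\eta\sqrt n$ queries, where $\eta\le1$. As in Appendix A, we orthonormalize and pad the queries to obtain $e_1,\dots,e_D$. Given the past, $g_j=Ae_j$ has law $\mathcal N(0,I/n)$. Define
$$
P_j=\sum_{i\le j}e_ie_i^\top,\qquad H_j=AP_j,\qquad\mathcal E_j=\operatorname{span}(e_i,g_i:i\le j).
$$
Let $o_j$ be the normalized component of $e_j$ orthogonal to $\mathcal E_{j-1}$, or zero if that component vanishes. Then $\mathcal E_j=\operatorname{span}(o_i,g_i:i\le j)$. Let $\Lambda$ act as the identity on $\operatorname{span}(o_1,\dots,o_D)$, and as multiplication by $n^{-1/4}$ on its orthogonal complement.

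Put $r=1-K\log n/\sqrt n$, where $K$ is a large absolute constant. For complex $\zeta,\omega$, set
$$
R_j(\zeta)=(I-\zeta H_j)^{-1},\qquad M_j(\zeta,\omega)=R_j(\zeta)^*\big(I-r^{-1}\bar\zeta\omega P_j\big)R_j(\omega).
$$

**Lemma 4.2** (Resolvent Under Adaptive Queries). *With probability $1-o(1)$, the function $R_D$ has no pole in $|\zeta|\le r$, and the following hold for all $|\zeta|=|\omega|=r$, with $C$ absolute.*

*(i) $\|R_D(\zeta)\Lambda\|^2\le n^{1/2+C\eta+o(1)}$.*

*(ii) If $\eta\log^2n\to0$, then $\|\Lambda(M_D(\zeta,\omega)-I)\Lambda\|\le C\sqrt\eta\,\log n$.*

*Proof.* Consider the step from $j$ to $j+1$. Write
$$
g=g_{j+1},\qquad f_\zeta=R_j(\zeta)^*e_{j+1},\qquad\beta_\zeta=\frac{\zeta}{1-\zeta f_\zeta^*g},\qquad M=M_j(\zeta,\omega).
$$
The Sherman–Morrison formula gives $R_{j+1}(\zeta)=R_j(\zeta)(I+\beta_\zeta gf_\zeta^*)$ and $\zeta e_{j+1}^\top R_{j+1}(\zeta)=\beta_\zeta f_\zeta^*$. Therefore
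$$
M_{j+1}-M_j=\beta_\omega Mgf_\omega^*+\bar\beta_\zeta f_\zeta g^\top M+\bar\beta_\zeta\beta_\omega\,(g^\top Mg-r^{-1})\,f_\zeta f_\omega^*.\tag{4.2}
$$
We call $\omega Mgf_\omega^*+\bar\zeta f_\zeta g^\top M$ the *Gaussian part* of this increment.

The rows and columns of $M_j-I$ lie in the complex span of $\mathcal E_j$, and later $o_i$ are orthogonal to $\mathcal E_j$. So, when computing the increment of
$$
N_j=\Lambda(M_j-I)\Lambda,
$$
we may build $\Lambda$ from $o_1,\dots,o_{j+1}$ alone. This version is known before $g$ is revealed, and $\|\Lambda\|_F^2\le2\sqrt n$.

We work on a grid of $n^3$ equally spaced points of the circle of radius $r$, and write $h=\log n/\sqrt n$. All processes are stopped when an inductive hypothesis, or one of the Gaussian bounds (A.1), first fails. Each probability estimate below fails with probability $O(n^{-100})$, so we may take a union bound over all steps and pairs of grid points.

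*Step 1: the trace.* Take $\omega=\zeta$ and $f=f_\zeta$. Then $M=R_j^*(I-rP_j)R_j$, so
$$
M\succeq ff^*,\qquad M\succeq(1-r)R_j^*R_j.\tag{4.3}
$$
Assume inductively that $\operatorname{Tr}(M-I)\le\sqrt n$. Since $\dim\mathcal E_j\le2\sqrt n$, the restriction of $M$ to $\mathcal E_j$ has trace at most $3\sqrt n$. Thus $\|M\|_F$, $|\operatorname{Tr}(M-I)|$ and $\|f\|^2$ are all $O(\sqrt n)$. By (A.1),
$$
|f^*g|\le C\sqrt h,\qquad|f^*g|\,|f^*Mg|\le Ch\|f\|^2,\qquad|g^\top Mg-1|\le Ch.
$$
Also $|\beta_\zeta-\zeta|\le2|f^*g|$ and $r^{-1}-1\ge Kh$. Taking the trace of (4.2) gives
$$
\operatorname{Tr}(M_{j+1}-M_j)\le\xi_j-(K/2-C)h\|f\|^2,\qquad\xi_j=2\operatorname{Re}(\zeta f^*Mg).
$$
Given the past, $\xi_j$ is a centered Gaussian of variance at most $C\|f\|^2$. None of these constants depends on $K$. Apply (A.2) with $\mu=100h$ and $x=\sqrt n$. For $K$ large, it shows that the inductive hypothesis persists through step $D$, except with probability $n^{-100}$. We now fix $K$.

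By (4.3), $\|R_j\|\le\sqrt n$ on the grid. On the event $\|A\|\le3$, a Neumann series shows that $R_j$ changes by $O(n^{-2})$ between any point of the circle and its nearest grid point. Hence $|\zeta e_{j+1}^\top R_j(\zeta)g|<1$ on the whole circle. If $R_j$ has no pole in the closed disc, the maximum principle gives the same inequality inside, and so $R_{j+1}$ has no pole there either. This continuity estimate also shows that it suffices to prove (i) and (ii) on the grid.

*Step 2: proof of (i).* Keep $\omega=\zeta$ and set $\Psi_j=1+\|N_j\|_F^2$. By (4.3),
$$
\|\Lambda f\|^2\le\|\Lambda M\Lambda\|\le2\sqrt{\Psi_j}.
$$
Splitting over $\mathcal E_j$ and its complement, and using Step 1, gives
$$
\|\Lambda M\|_F^2\le3\sqrt n\,\|\Lambda M\Lambda\|+\|\Lambda\|_F^2\le8\sqrt{n\Psi_j}.
$$
Let $\Xi_j$ be the Gaussian part of $N_{j+1}-N_j$. Its squared Frobenius norm has conditional mean at most $C\Psi_j/\sqrt n$, and is at most $Ch\Psi_j$ by (A.1). The rest of the increment has Frobenius norm at most $Ch\sqrt{\Psi_j}$. Thus
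$$
\log\Psi_{j+1}-\log\Psi_j\le\frac{2\operatorname{Re}\operatorname{Tr}(N_j^*\Xi_j)}{\Psi_j}+Ch.
$$
The first term on the right is conditionally a centered Gaussian of variance at most $C/\sqrt n$. By (A.2),
$$
\log\Psi_D\le C\sqrt{\log n}+C\eta\log n.
$$
The second inequality of (4.3) now proves (i).

*Step 3: proof of (ii).* For each pair of grid points, consider
$$
\Theta_j=\big(N_j,\ n^{-1/2}\operatorname{Tr}(M_j-I)\big)
$$
in the Hilbert space $\mathbb C^{n\times n}\oplus\mathbb C$, with the Frobenius norm on the first summand. Assume inductively that $\|\Theta_j\|\le1$ for all pairs. Using $\|\Lambda^{-1}\|\le n^{1/4}$, and (4.3) for equal arguments, we get
$$
\|\Lambda f_\zeta\|^2\le2,\qquad\|f_\zeta\|^2\le2\sqrt n,\qquad\|\Lambda M\|_F,\ \|M\Lambda\|_F\le3n^{1/4},\qquad\|M\|_F\le2\sqrt n.
$$
By (A.1), $|\beta_\zeta-\zeta|\le C\sqrt h$ and $|g^\top Mg-r^{-1}|\le Ch$. The same bounds show that the Gaussian part of $\Theta_{j+1}-\Theta_j$ has norm at most $C\sqrt h$. The remainder in (4.2) therefore contributes at most $Ch$.

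The Gaussian part is symmetric, so it stays centered when truncated at norm $C\sqrt h$. Inequality (A.3) gives
$$
\max_j\|\Theta_j\|\le C\sqrt{Dh\log n}+CDh\le C\sqrt\eta\,\log n.
$$
This is $o(1)$, which closes the induction. ∎

*Proof of Theorem 4.1.* In each part we choose a horizon $S$ and use a procedure that submits the columns of $Y_0,\dots,Y_S$.

*The forcing has small weighted norm.* We claim that, with probability $1-o(1)$, every column $u$ of $F_0,\dots,F_S$ satisfies
$$
\|\Lambda^{-1}u\|^2\le C(1+\eta\log n)\|u\|^2.\tag{4.4}
$$
Let $G$ and $O$ have columns $g_j$ and $o_j$, and let $\delta$ be as in Lemma 2.2. We have $\|G^\top u\|\le C\delta\|u\|$. For $F_0$ this follows from independence, and for the other terms from Lemma 2.2(ii).

Also $\|G^\top O\|\le C\delta$. Indeed, for fixed unit $v,v'\in\mathbb R^D$,
$$
v^\top G^\top Ov'=\sum_jv_j\Big\langle g_j,\sum_{i\le j}v'_io_i\Big\rangle.
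$$
The summands are conditionally centered Gaussians of total variance at most $1/n$. The bound follows from (A.2) and a $\frac14$-net of the sphere.

By (4.1), $u\in\mathcal E_D$. Write $u=u'+Gv$, where $u'$ lies in the span of the $o_j$. Since $\|G^\top G-I\|\le\delta$,
$$
\tfrac12\|v\|\le\|G^\top u\|+\|G^\top u'\|\le C\delta(\|u\|+\|v\|).
$$
Hence $\|Gv\|\le C\delta\|u\|$. As $\delta^2\sqrt n=O(\eta\log n)$, this proves (4.4).

*Part (i).* Take $S=\lfloor Td\rfloor$ and $D=m(S+1)$, so that $\eta\log^4n\to0$. For $t\le S$, put $\hat F(\zeta)=\sum_{s\le t}F_s\zeta^s$. Since $H_D=A$ on the submitted vectors, the first Taylor coefficients of $R_D(\zeta)\hat F(\zeta)$ are $Y_0,\dots,Y_t$. Consider
$$
\Phi(\zeta,\omega)=\hat F(\zeta)^*\big(M_D(\zeta,\omega)-I\big)\hat F(\omega).
$$
For $s\le t$, its coefficient of $\bar\zeta^s\omega^s$ is $Y_s^\top Y_s-r^{-1}Y_{s-1}^\top Y_{s-1}-F_s^\top F_s$, where $Y_{-1}=0$. Multiply by $r^s$ and sum. With $\mathcal K(\vartheta)=\sum_{s\le t}r^{-s}e^{\mathrm is\vartheta}$, this gives
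$$
r^tY_t^\top Y_t-\sum_{s\le t}r^sF_s^\top F_s=\int_{-\pi}^{\pi}\!\int_{-\pi}^{\pi}\mathcal K(\vartheta-\vartheta')\,\Phi(re^{\mathrm i\vartheta},re^{\mathrm i\vartheta'})\,\frac{d\vartheta\,d\vartheta'}{(2\pi)^2}.
$$
Here $r^S\to1$, so $|\mathcal K(\vartheta)|\le C\min(t+1,1/|\vartheta|)$ on $[-\pi,\pi]$. Thus $\|\mathcal K\|_{L^1}\le C\log n$. Lemma 4.2(ii), Young's inequality, Parseval's identity and (4.4) bound the integral by $C\sqrt\eta\,\log^2n\sum_{s\le t}\|F_s\|_F^2$. Therefore, uniformly in $t\le S$,
$$
Y_t^\top Y_t=\sum_{s\le t}F_s^\top F_s+o(1)\sum_{s\le t}\|F_s\|_F^2.\tag{4.5}
$$
For $s\ge1$ we have $\|F_s\|_F^2\le C\|Y_{s-1}\|_F^2/d$. Taking traces in (4.5) and applying Grönwall's inequality shows that $Y_t$ stays bounded. Lemma 2.2(ii) then turns (4.5) into
$$
Y_t^\top Y_t=V(0)+\frac\lambda d\sum_{s<t}\kappa(Y_s^\top Y_s)+o(1).
$$
In particular the diagonal entries are at least $1-o(1)$, so $\kappa$ is Lipschitz along this sequence. By homogeneity of $\kappa$, the function $\widetilde V(u)=e^{\lambda u}V(u)$ solves $\widetilde V'=\lambda\kappa(\widetilde V)$. Grönwall's inequality gives $Y_t^\top Y_t=\widetilde V(t/d)+o(1)$. Finally, $V_{t+1}=a^{2t}Y_t^\top Y_t$ and $a^{2t}=e^{-\lambda t/d}+o(1)$, which proves (i).

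*Part (ii).* Keep only the first input. Fix a small $\eta_0\le\frac14$, and take $S=\lfloor\eta_0\sqrt n/2\rfloor-1$. Submit both $Y_s$ and $A^sY_0$ for $s\le S$, so that $\eta\le\eta_0$.

For $s\le S$, the vector $Y_s-A^sY_0$ is the $s$-th Taylor coefficient of $R_D(\zeta)\sum_{l=1}^SF_l\zeta^l$. Also $r^{-2S}\le n^{C\eta_0}$. Suppose that $\max_{s\le S}\|Y_s\|\le2$. Then Parseval's identity, Lemma 4.2(i) and (4.4) give
$$
\frac1S\sum_{s=1}^S\|Y_s-A^sY_0\|^2\le\frac{n^{1/2+C\eta_0+o(1)}}d.\tag{4.6}
$$
Choose $\eta_0$ so that $C\eta_0<2p-\frac12$. The right side then tends to zero.

Set $Q=S^{-1}\sum_{s=1}^S\|A^sY_0\|^2/\|Y_0\|^2$. The vector $Y_0$ is independent of $A$, so Lemma B.3 gives
$$
\mathbb EQ\ge1+\frac1{Sn^2}\binom S5\ge1+2c_1,\qquad\mathbb EQ^2\le C,
$$
for some $c_1=c_1(\eta_0)\in(0,1)$ and all large $n$. By Cauchy–Schwarz, $\mathbb P(Q\ge1+c_1)\ge c_1^2/C$.

On this event, up to probability $o(1)$, either $\max_s\|Y_s\|>2$, or (4.6) and $\|Y_0\|\to1$ give $\max_s\|Y_s\|^2\ge1+c_1-o(1)$. Since $a^{2S}\to1$, the stated lower bound follows. The ODE has unit diagonal and $\sqrt n\le d$, so the network does not follow it. ∎

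## 5 Discussion

**The Role of Independent Layers.** Up to logarithms, the covariance ODE needs independence between layers nowhere in its range. A second matrix raises the attainable depth from $n^{1/2+o(1)}$ to $n^{1-o(1)}$, and no fixed number of further matrices improves that exponent. In the proof, this gain comes from the fact that two long random words rarely match.

**Shaped Networks and ResNets.** The two architectures respond differently to weight sharing. The shaped MLP multiplies its entire state by a random matrix in each layer, so a reused matrix receives a substantially new vector. A ResNet moves slowly and submits almost the same vector many times. Proposition 3.4 shows that the randomness of the schedule then survives in the limit.

**Remaining Questions.** We have not decided whether one matrix suffices at $p=\frac14$. Theorem 4.1(ii) rules out convergence of the covariance path, but it does not describe the covariance at the final layer. The random signs in Theorem 3.2 are used only to center $J_\ell$, and we do not know whether they can be omitted.

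## A Background on Concentration and Adaptive Queries

We use the standard fact that $\|A_i\|\le3$ with exponentially high probability. For $g\sim\mathcal N(0,I/n)$ and a fixed complex matrix $Q$, Gaussian concentration and the Hanson–Wright inequality give
$$
\|Qg\|\le C\|Q\|_F\sqrt{\frac{\log n}n},\qquad\Big|g^\top Qg-\frac{\operatorname{Tr}Q}n\Big|\le C\|Q\|_F\frac{\log n}n,\tag{A.1}
$$
each with probability at least $1-n^{-100}$ (Vershynin, 2018). In the second bound $Q$ is square.

Suppose that each $\xi_j$ is, given the past, a centered real Gaussian of variance $v_j$. The maximal inequality for the exponential martingale gives, for $\mu,x>0$,
$$
\mathbb P\Big(\max_l\sum_{j\le l}\big(\xi_j-\tfrac\mu2v_j\big)\ge x\Big)\le e^{-\mu x}.\tag{A.2}
$$
If a Hilbert space martingale $(\mathcal M_j)$ starts at zero and has increments of norm at most $b$, then (Pinelis, 1994, Theorem 3.5)
$$
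\mathbb P\Big(\max_{j\le D}\|\mathcal M_j\|\ge x\Big)\le2e^{-x^2/(2Db^2)}.\tag{A.3}
$$

*Proof of Lemma 2.2.* Replace each query by its normalized component orthogonal to the earlier queries to the same matrix. Skip it if this component vanishes. At the end, add orthogonal queries until there are exactly $D$.

Given the past, each matrix restricted to its unqueried orthogonal complement is still Gaussian with the original variance. Thus every new answer has conditional law $\mathcal N(0,I/n)$. These answers are the columns of $G$, which proves (i).

For fixed unit $\hat u,\hat v\in\mathbb R^D$, each of the three expressions in (ii) is a centered average of $n$ iid variables with bounded subexponential norm. Bernstein's inequality bounds the probability of a deviation $\delta/2$ by $2e^{-c'n\delta^2}$. Take a union bound over pairs from a $1/n$-net of the sphere, of which there are at most $(3n)^{2D}$. On the event $\|G\|\le3$, the three expressions are $O(1)$-Lipschitz in $(\hat u,\hat v)$, so the bound extends to all unit vectors. ∎

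## B Technical Lemmas for Gaussian Pairings

Represent a product of traces by a union of cycles, with one vertex for each summation index and one edge for each matrix entry. Direct each edge from its column index to its row index. A vertex is *turning* if its two edges both enter or both leave. Otherwise it is a *through* vertex.

A pairing $\pi$ of the $N$ edges identifies heads with heads and tails with tails. Let $v(\pi)$ be the number of resulting vertex classes. By Wick's formula, the expectation is the sum of the weights $n^{v(\pi)-N/2}$ over the pairings that match equal letters.

The quotient graph has $N/2$ edges. Hence $v(\pi)-N/2$ is at most the number of its components that are trees, and in particular at most the number of cycles.

**Lemma B.1** (Total Weight of Pairings). *Suppose there are $s$ turning vertices, every cycle contains one, and $2N^5\le n^{1/6}$. For $h\ge0$, the pairings with $v(\pi)-N/2\le h$ have total weight at most $n^hN^{23s}$, even when letters are ignored.*

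*Proof.* A class of size one is a turning vertex. A class of size two that contains a through vertex consists of two through vertices, with their incoming edges paired and their outgoing edges paired. Call the vertices of such a class *regular*.

Let $u$ be the number of vertices in classes of size at least three. Since at most $s$ classes are singletons,
$$
v(\pi)-\frac N2\le\frac s2-\frac u6.
$$
At most $u+s$ vertices are not regular. The partners of the edges leaving them determine $\pi$, because partners propagate forward through regular vertices. Thus at most $(N^2+1)^{2(u+s)}\le N^{5(u+s)}$ pairings have a given $u$. Splitting the sum at $u=3s$, the total weight is at most
$$
\sum_{u\ge0}N^{5(u+s)}\min\big(n^h,n^{s/2-u/6}\big)\le(3s+2)N^{20s}n^h\le N^{23s}n^h.\qquad∎
$$

**Lemma B.2** (Short Words). *With probability $1-o(1)$, all words $w$ of length at most $3L$ satisfy $\|A_w\|=\widetilde O(1)$ and $\operatorname{Tr}A_w^\top A_w=n+\widetilde O(1)$.*

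*Proof.* Let $w$ have length $j\ge1$, and put $\mu=\lceil\log n\rceil$. Lemma B.1 with $h=1$ gives
$$
\mathbb E\|A_w\|^{2\mu}\le\mathbb E\operatorname{Tr}(A_w^\top A_w)^\mu\le n(2\mu j)^{46\mu}.
$$
The cycle of $\operatorname{Tr}A_w^\top A_w$ consists of two directed paths. Its *mirror* pairing matches them edge by edge and has weight $n$. By inclusion and exclusion, $\mathbb E(\operatorname{Tr}A_w^\top A_w-n)^{2\mu}$ is the sum over pairings of $2\mu$ such cycles in which no cycle is mirror paired.

For these pairings, no component of the quotient is a tree. To see this, note that a closed walk in a tree crosses each edge an even number of times. A tree component would therefore come from a single cycle paired with itself. Its leaves are singleton classes, hence the two turning vertices. The tree is then a path, and the pairing is the mirror pairing.

Lemma B.1 with $h=0$ now bounds this moment by $(4\mu j)^{92\mu}$. There are $n^{O(1)}$ words, so Markov's inequality and a union bound prove both claims. ∎

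The first bound below is essentially the leading correction in the formula of Seleznova (2026). The second lets us pass from that expectation to a probability.

**Lemma B.3** (Powers of One Matrix). *For a fixed unit vector $x$ and $1\le t\le\sqrt n/8$,*
$$
\mathbb E\|A^tx\|^2\ge1+n^{-2}\binom{t-1}4,\qquad\mathbb E\|A^tx\|^4\le C.
$$

*Proof.* By orthogonal invariance, take $x$ to be the first coordinate vector. The diagram for the second moment has two directed paths of length $t$. They start at roots whose index is fixed and end at a common sink. A pairing has weight $n^{v-t}$, where $v$ counts the classes without a root. The mirror pairing has weight one.

Choose four interior vertices of the first path, cutting it into segments $S_1,\dots,S_5$. Pair the second path with these segments in the order $S_1,S_4,S_3,S_2,S_5$. This identifies the first cut point with the third, and the second with the fourth, so the weight is $n^{-2}$. These pairings are distinct and all weights are nonnegative. This proves the first bound.

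For the fourth moment there are four paths and two sinks, and the weight is $n^{v-2t}$. Cut the paths at every through vertex that is not regular. The pairing matches the resulting segments in $b\ge2$ pairs of equal length. There are $2b-4$ cut points and $2t-b$ regular classes.

A class containing only through vertices has even size, because its incoming edges are paired. If it is not regular, it contains at least four cut points. At most two classes contain a sink. Hence
$$
v\le(2t-b)+\frac{2b-4}4+2,
$$
and the weight is at most $n^{-(b-2)/2}$.

There are at most $(2b)^3$ ways to distribute the segments among the paths, and at most $2^bb!$ ways to match them. The $b$ lengths then satisfy four linear equations, one for each path. The coefficient matrix has no zero row and at most two nonzero entries in each column, so its rank is at least two. Thus some $b-2$ of the lengths determine the others. These are positive integers with sum at most $2t$, which leaves at most $(2t)^{b-2}/(b-2)!$ choices. Therefore
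$$
\mathbb E\|A^tx\|^4\le32\sum_{b\ge2}b^5\Big(\frac{4t}{\sqrt n}\Big)^{b-2}\le C.\qquad∎
$$
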